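# One quantum query versus Θ(α) classical queries for Gibbs sampling on families of analytic potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an accuracy. For every dimension $d$, derivative order $k$ and large barrier amplitude $\alpha$, we construct a family of trigonometric polynomial potentials on $\mathbb T^d$ that a quantum algorithm samples with one finite-precision gradient query. Classical algorithms need $\Theta(\alpha)$ exact queries of order at most $k$. They still need $\Omega(\alpha/\log^3\alpha)$ queries if they may adaptively evaluate arbitrary linear functionals of the potential. The degree is $\alpha^{O(1/d)}\mathrm{poly}(d,k,\log\alpha)$. The quantum algorithm is specific to these families.

## Motivation

Olivucci et al. [1] proved a quantum–classical query separation for sampling $\rho\propto e^{-V}$ on the torus. In terms of the barrier amplitude $\alpha=\max\rho/\min\rho$, classical algorithms with a local oracle need $\Omega(\alpha)$ queries. A quantum sampler built on [2] uses $\alpha^{1/2+O(1/d)}$ queries, up to polynomial factors in $d$ and $\log\alpha$. Their lower bound hides a compactly supported bump in a flat background. It therefore needs Gevrey index $t>1$, and it does not cover nonlocal information such as Fourier coefficients or averages of $V$. Other sampling lower bounds concern log-concave targets [3] or targets of finite smoothness [4]. Superpolynomial oracle separations are known for continuous optimization [5].

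We improve the theorem of [1] in three ways. The quantum cost falls to one query. The potentials are analytic. The classical algorithm may use arbitrary linear information, in the sense of information-based complexity [6, 7].

The last two changes require most of the work. An analytic well has tails everywhere, which exact arithmetic can detect. A single linear functional can also encode an entire table of discrete data.

Several ingredients come from earlier work. The one-query routine is a version of the hidden linear structure algorithm of de Beaudrap, Cleve and Watrous [8]. Using the answer to a hard problem as an address is the cheat-sheet idea [9]. Hiding a spike in Gaussian noise is standard in adaptive sensing [10]. Our periodically modulated Gaussians and their Fourier analysis are related to continuous LWE [11] and to lattice methods for linear sketches [12]. The dimension count in Lemma 8 is similar in spirit to the closure bound of [13]. The new steps are Lemmas 5 and 8, which hide the problem of [8] from adaptive linear measurements and hide analytic wells from exact derivatives.

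## Setting and main result

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and absorb the inverse temperature into $V$. Accuracy is measured in total variation. Write $\mathcal P_m$ for the real trigonometric polynomials of degree at most $m$ in each variable, and $\|\cdot\|$ for the supremum norm.

A classical algorithm is randomized, adaptive and measurable, with unlimited computation. It has two kinds of query, both answered exactly:

- A *$k$-jet query* returns $V(x)$ and all derivatives of order at most $k$ at a chosen point $x$.
- A *linear measurement* returns $\ell(V)$ for a chosen linear functional $\ell$.

A quantum query is $|x\rangle|o\rangle\mapsto|x\rangle|o\oplus G(x)\rangle$, where $G(x)$ approximates $\nabla V(x)$ in two's-complement fixed-point notation. Unless stated otherwise, the resolution and the error per coordinate are at most $(\varepsilon/\alpha)^8$. All query counts are worst-case.

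**Theorem 1.** *There are absolute constants $\alpha_0,c_0>0$ with the following property. For all $d\ge1$, $k\ge0$, $\alpha\ge\alpha_0$ and $0<\varepsilon\le1/10$, there is a family $\mathcal F\subset\mathcal P_m$, with*

$$m=O\Big((k+1)\,d^3\,(\alpha/\varepsilon)^{112/d}\,\log\frac{(k+2)d\alpha}{\varepsilon}\Big)$$

*and $\alpha/3\le e^{\operatorname{osc}V}\le\alpha$ for every $V\in\mathcal F$, such that:*

*(i) (Classical lower bound) If an algorithm samples every member of $\mathcal F$ to accuracy $1/2$ with $N$ $k$-jet queries and $L$ linear measurements, then*

$$N+L\,\varepsilon^{-2}\log^2\!\alpha\,\log(\alpha/\varepsilon)\ \ge\ c_0\,\alpha .$$

*(ii) (Quantum upper bound) One query to $\nabla V$ suffices to sample every member of $\mathcal F$ to accuracy $\varepsilon$. The algorithm uses $\mathrm{poly}(d,\log(m\alpha/\varepsilon))$ gates and $\mathrm{poly}(m)$ classical time.*

Rejection sampling on $\mathcal F$ takes $O(\alpha\log(1/\varepsilon))$ value queries. At fixed accuracy the jet-query separation is therefore $1$ versus $\Theta(\alpha)$, and neither side can be improved. When $\log\alpha=\Theta(d)$, the degree and the quantum running time are $\mathrm{poly}(d,k)$.

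The degree must grow with $k$, because one jet of order $2dm$ determines an element of $\mathcal P_m$. For the same reason, no analytic family can be hard for *every* local oracle.

Theorem 1 uses the unnormalized potential. The oracles of [1] see the normalized density, and a *local oracle* is one whose answer at $x$ depends only on the germ of $\rho$ at $x$. The next theorem covers that model.

**Theorem 2.** *For the parameters of Theorem 1, there are families of densities with $\alpha/3\le\max\rho/\min\rho\le\alpha$ that one quantum query to $\nabla V$, $V=-\log\rho$, samples to accuracy $\varepsilon$. Classical sampling to accuracy $1/2$ needs $\Omega(\alpha)$ queries. This holds in each of two settings:*

*(a) $\rho\in\mathcal P_m$, and the classical oracle returns the $k$-jet of the normalized $\rho$.*

*(b) For any fixed $t>1$, $\rho$ is $t$-Gevrey with amplitude $O(\alpha)$ and inverse radius $O_t(d(\alpha/\varepsilon)^{56/d})$, and the classical oracle is any local oracle.*

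An exponential separation survives at the lowest possible degree.

**Theorem 3.** *Fix $0<\varepsilon\le1/10$. For all large $d$ there is a family in $\mathcal P_1$, with $\operatorname{osc}V=O(d\log d)$, that one gradient query of precision $2^{-d}$ samples to accuracy $\varepsilon$. Classical sampling to accuracy $1/2$ needs at least $2^{d/58}$ linear measurements.*

| | Regularity | Classical oracle | Classical | Quantum |
|---|---|---|---|---|
| [1] | Gevrey, $t>1$ | any local | $\Omega(\alpha)$ | $\alpha^{1/2+O(1/d)}\mathrm{poly}(d,\log\alpha)$ |
| Thm. 2(b) | Gevrey, $t>1$ | any local | $\Omega(\alpha)$ | $1$ |
| Thms. 1, 2(a) | analytic | $k$-jets | $\Omega(\alpha)$ | $1$ |
| Thm. 1 | analytic | any linear | $\Omega(\alpha/\log^3\alpha)$ | $1$ |

*Table 1: Query complexity at fixed accuracy on the respective hard families.*

## Classical lower bounds from linear measurements

Let $M=2^n$ exceed a large absolute constant. Let $K$ be the power of two in $[M/\varepsilon,2M/\varepsilon)$, and put

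$$q=K^{28},\qquad D=q^2,\qquad \lambda=\pi K,\qquad \delta=K^{-5}.$$

The set $\mathcal A=\{0,1\}^n$ labels the possible wells. The set $\mathcal C=\mathbb F_q^2$ labels the *code cells*, which will encode the location of the true well.

### Gaussian experiments

Let $T$ be a linear map from a Euclidean space into a finite-dimensional function space, and let $S$ belong to the latter. A deterministic algorithm makes a bounded number of adaptive linear measurements of $S+T\theta$. A jet query counts as a finite list of such measurements. Write $Q_S$ for the law of the transcript when $\theta\sim N(0,I)$.

For a transcript $\tau$ with functionals $\ell_1,\ell_2,\dots$, let $P$ be the orthogonal projector onto the span of the vectors $T^*\ell_i$. Define the *visibility* of a function $f$ by

$$|f|_\tau=\min\{|v|:\ \ell_i(Tv)=\ell_i(f)\text{ for all }i\},\qquad\min\emptyset=\infty .$$

In particular, $|Tv|_\tau=|Pv|$.

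**Lemma 4.** *(a) Given $\tau$, the vector $\theta$ is Gaussian with covariance $I-P$.*

*(b) If $|S|_\tau^2\le\xi$ on a set $E$ of transcripts, then $Q_S(E)\ge e^{-\xi}Q_0(E)^2$.*

*Proof.* Apply Gram–Schmidt as the algorithm runs. This replaces $\ell_i$ by a combination $\tilde\ell_i$ of $\ell_1,\dots,\ell_i$ that depends only on the past and carries the same new information. The vector $T^*\tilde\ell_i$ is either zero or a unit vector orthogonal to its predecessors.

Put $\mu_i=\tilde\ell_i(S)$. In the first case the answer $\zeta_i$ equals $\mu_i$. In the second it is $N(\mu_i,1)$ given the past, and it reveals one new orthonormal coordinate of $\theta$. Induction gives (a).

On $E$, the $\mu_i$ of the first kind vanish and $\sum_i\mu_i^2=|S|_\tau^2$. So on $E$ the laws $Q_{\pm S}$ have densities

$$\Lambda_\pm=\exp\Big(\pm\sum_i\mu_i\zeta_i-\tfrac12|S|_\tau^2\Big)$$

with respect to $Q_0$. Since $\Lambda_+\Lambda_-\ge e^{-\xi}$, Cauchy–Schwarz gives $Q_0(E)\le e^{\xi/2}\sqrt{Q_S(E)Q_{-S}(E)}$. This implies (b). ∎

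### The planted distribution

Let $\gamma$ be the standard normal density, and define the smoothed square wave

$$u(v)=\int\operatorname{sgn}\sin(v+\delta v')\,\gamma(v')\,dv'.$$

It is odd and $2\pi$-periodic, with $|u|\le1$. Its Fourier coefficients satisfy $\hat u(0)=0$ and $|\hat u(j)|\le e^{-\delta^2j^2/2}$.

Draw $s\in\mathbb F_q$ and $h:\mathbb F_q\to\{\pm1\}$ uniformly. Let $a(s)\in\mathcal A$ be the first $n$ bits of $s$, and set

$$z_c=h(c_2+sc_1),\qquad c=(c_1,c_2)\in\mathcal C .$$

Write $\theta=(y,\theta')$ with $y\in\mathbb R^{\mathcal C}$. Given $(s,h)$, all coordinates are independent. Those of $\theta'$ are standard normal, and $y_c$ has density

$$\gamma(y_c)\big(1+z_c\,u(\lambda y_c)\big). \tag{1}$$

This integrates to one because $u$ is odd.

Fix functions $S_a$, $a\in\mathcal A$. The algorithm measures $S_{a(s)}+T\theta$. Let $\mathbb P_s$ be the law of its transcript given $s$, and abbreviate $Q_a=Q_{S_a}$. Write $e_c$ for the coordinate vector of $y_c$.

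**Lemma 5 (the code is invisible).** *Suppose that every transcript satisfies*

$$\sum_{c\in\mathcal C}|Pe_c|^2\le K. \tag{H1}$$

*Then $\mathbb E_s\,\mathrm{TV}(\mathbb P_s,Q_{a(s)})\le201/K$.*

*Proof.* Given $s$, the density of $\theta$ with respect to $N(0,I)$ is $F_s(y)=\mathbb E_h\prod_c(1+z_cu(\lambda y_c))$. Expanding it gives the absolutely convergent series

$$F_s(y)-1=\sum_{j\in\mathbb Z^{\mathcal C}\setminus\{0\}}\Big(\mathbb E_h\prod_{c\in\operatorname{supp}j}z_c\Big)\Big(\prod_{c\in\operatorname{supp}j}\hat u(j_c)\Big)e^{i\lambda\langle j,y\rangle}. \tag{2}$$

The density of $\mathbb P_s$ with respect to $Q_{a(s)}$ is $\mathbb E[F_s\mid\tau]$, computed in the Gaussian experiment.

*Step 1: bounding each term.* Fix $\tau$, and let $\Gamma$ be the $y$-block of $P$. By Lemma 4(a), $y$ has conditional covariance $I-\Gamma$. Let $\Pi$ be the spectral projector of $\Gamma$ for eigenvalues above $1/2$. By (H1) its rank $r$ is at most $2K$. Also $I-\Gamma\succeq\frac12\Pi^\perp$. The conditional expectation of term $j$ in (2) therefore has modulus at most $e^{-\mathcal E(j)}$, where

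$$\mathcal E(j)=\tfrac14\big(\delta^2|j|^2+\lambda^2|\Pi^\perp j|^2\big).$$

*Step 2: the surviving terms.* Let $H=\{c:|\Pi e_c|>\delta/\lambda\}$. Then $|H|\le r\lambda^2/\delta^2\le20K^{13}$. Say that $s$ *separates* $H$ if $c\mapsto c_2+sc_1$ is injective on $H$.

Suppose that it does. The signs $z_c$, $c\in H$, are then independent and uniform, so every term of (2) supported in $H$ vanishes. Any other $j$ has $j_c\ne0$ for some $c\notin H$. Hence

$$1\le|j_c|\le(\delta/\lambda)|j|+|\Pi^\perp j|,$$

which implies $\mathcal E(j)\ge\lambda^2/8$. Consequently

$$\big|\mathbb E[F_s\mid\tau]-1\big|\le e^{-\lambda^2/16}\sum_{j}e^{-\mathcal E(j)/2}. \tag{3}$$

*Step 3: the lattice sum.* Completing the square gives

$$e^{-\mathcal E(j)/2}\le\Big(\frac{\lambda^2+\delta^2}{8\pi}\Big)^{r/2}\int_{\operatorname{ran}\Pi}e^{-\lambda^2|j-v|^2/8-\delta^2|v|^2/8}\,dv .$$

For every $v$ we have $\sum_je^{-\lambda^2|j-v|^2/8}\le(1+2e^{-\lambda^2/32})^D\le2$. The sum in (3) is thus at most $2(1+\lambda^2/\delta^2)^{r/2}$. So (3) is at most

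$$2e^{-\pi^2K^2/16}(1+\pi^2K^{12})^K\le1/K .$$

*Step 4: averaging.* It follows that

$$\mathrm{TV}(\mathbb P_s,Q_{a(s)})\le1/K+Q_{a(s)}(s\text{ does not separate }H).$$

Fix $a$. The law $Q_a$ is the same for all $q/M\ge K^{27}$ values of $s$ with $a(s)=a$. Each pair of points in $H$ collides for at most one $s$, and there are at most $200K^{26}$ pairs. The last probability therefore averages to at most $200/K$. ∎

**Proposition 6.** *Let $B_a\subset\mathbb T^d$, $a\in\mathcal A$, be disjoint. Suppose that every transcript of a randomized algorithm satisfies (H1) and*

$$\#\{a:\ |S_a|_\tau^2>1/100\}\le M/200 . \tag{H2}$$

*Then, under the planted distribution, its output lies in $B_{a(s)}$ with probability at most $0.04$.*

*Proof.* Fix the random seed. Let $E_a$ be the event that the output misses $B_a$ and $|S_a|_\tau^2\le1/100$. Every transcript belongs to all but at most $1+M/200$ of these events. Hence the average of $Q_0(E_a)$ over $a$ is at least $0.99$.

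By Lemma 4(b) and Jensen's inequality, the average of $Q_a(E_a)$ is at least $e^{-0.01}(0.99)^2>0.97$. Lemma 5 changes this by at most $201/K\le0.01$. ∎

## Hard instances: trigonometric wells with explicit constants

Let $M$ be the largest power of two with $103M\le\alpha$. Then $K\le\alpha/\varepsilon$.

### Boxes and bumps

Halve the torus along $x_1$. Continue halving cyclically through the coordinates, dividing the first half into $M$ congruent boxes $B_a$ and the second into $D$ congruent boxes $B_c$. We use $b$ for a label of either kind. Put

$$\kappa=\frac{(2D)^{-1/d}}{24d}.$$

Every side has length at least $12d\kappa$. Let $B_b^{(i)}$ be $B_b$ with each face moved inward by $i\kappa$. Then $\operatorname{vol}B_a^{(3)}\ge(1-\frac1{2d})^d/(2M)\ge1/(4M)$.

Define

$$\Lambda=\ln\frac{(k+2)K}{\kappa},\quad m_0=\Big\lceil\frac{100d\Lambda}{\kappa^2}\Big\rceil,\quad m=(k+2)m_0+1,\quad J=(2m+1)^d .$$

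This $m$ obeys the bound in Theorem 1, and $2m+1\le e^{6\Lambda}$.

Let $\Phi\in\mathcal P_{m_0}$ be the probability density proportional to $\prod_i\cos^{2m_0}(\pi x_i)$. We have $\int_0^1\cos^{2m_0}(\pi v)\,dv\ge1/(2m_0+1)$, and $\cos v\le e^{-v^2/2}$ for $|v|\le\pi/2$. The mass of $\Phi$ outside $[-\kappa,\kappa]^d$ is therefore at most

$$\eta:=d(2m_0+1)e^{-\pi^2\kappa^2m_0}\le K^{-130}J^{-3}. \tag{4}$$

Set $\psi_b=\mathbf 1_{B_b}*\Phi$ and $\varphi_b=\mathbf 1_{B_b^{(2)}}*\Phi$. Then $0\le\varphi_b\le\psi_b$ and $\sum_b\psi_b=1$. Moreover,

$$\varphi_b\ge1-\eta\text{ on }B_b^{(3)},\qquad\varphi_b\le\eta\text{ off }B_b^{(1)},\qquad\psi_b\ge1-\eta\text{ on }B_b^{(1)}. \tag{5}$$

In particular, $\|\varphi_b(1-\psi_b)\|\le\eta$. With $x^c$ the centre of $B_c$, put

$$f_a=\varphi_a,\qquad f_c(x)=\varphi_c(x)\,\frac{\sin2\pi(x_1-x^c_1)}{2\pi}.$$

### The family

Let $R=11\sqrt{\ln K}$, and let $\sigma$ be the power of two in $(\varepsilon/(20R),\,\varepsilon/(10R)]$. Note that $\sigma\ge K^{-2}$. Put $\nu=K^{-10}J^{-2}$ and $\Delta=\ln(100M)$. Let $\chi_1,\dots,\chi_J$ be the real orthonormal Fourier basis of $\mathcal P_m$. For $\theta=(y,w,g)$, define

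$$S_a=-\Delta\varphi_a,\qquad T\theta=\sigma\sum_{c\in\mathcal C}y_cf_c+\sigma\sum_{a\in\mathcal A}w_af_a+\nu\sum_{i=1}^Jg_i\chi_i . \tag{6}$$

The first sum carries the code. The second hides the well from linear measurements. The third hides the tails of the bumps from jets.

Call $c$ *clean* if $\operatorname{dist}(\lambda y_c,\pi\mathbb Z)\ge K^{-3}$ and $\operatorname{sgn}\sin(\lambda y_c)=z_c$. Call $(s,h,\theta)$ *admissible* if:

1. all $|y_c|$ and $|w_a|$ are at most $R$, and $\sum_i|g_i|\le KJ$;
2. $(q^{-1}\sum_vh(v))^2\le1/K$;
3. at most $D/K^2$ cells are not clean.

The family $\mathcal F$ consists of the potentials $V=S_{a(s)}+T\theta$ for admissible triples.

**Lemma 7.** *A planted triple is admissible with probability at least $1-5/K$. For every admissible triple, $\|T\theta\|\le\varepsilon/8$ and $95M\le e^{\operatorname{osc}V}\le103M$, and the Gibbs measure gives $B_{a(s)}$ mass at least $0.95$.*

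*Proof.* The density (1) is at most $2\gamma$. Gaussian tails and Markov's inequality show that condition 1 fails with probability at most $8K^{-4}+1/K$. Condition 2 fails with probability at most $K/q$.

The set $\{v:\operatorname{dist}(\lambda v,\pi\mathbb Z)<K^{-3}\}$ consists of intervals of length $2K^{-3}/\lambda$ with period $1/K$. Its Gaussian measure is at most $K^{-3}$. Outside it, Chebyshev's inequality gives $u(\lambda v)\operatorname{sgn}\sin(\lambda v)\ge1-2K^{-4}$. By (1), a cell is therefore unclean with probability at most $2K^{-3}+2K^{-4}\le3K^{-3}$. So condition 3 fails with probability at most $3/K$.

Since $\sum_b|f_b|\le1$, we have $\|T\theta\|\le\sigma R+2K^{-9}\le\varepsilon/8\le1/80$. The oscillation bounds now follow from (5). For $a=a(s)$, the integral of $e^{-V}$ over $B_a$ is at least $e^{\Delta(1-\eta)-1/80}/(4M)\ge24$. Over the complement it is at most $e^{\Delta\eta+1/80}\le1.1$. ∎

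In particular, $\alpha/3\le e^{\operatorname{osc}V}\le\alpha$ and $\|V\|\le\ln\alpha$. By Bernstein's inequality, $V$ varies by at most $1$ on complex polydiscs of radius $(4\pi dm\ln\alpha)^{-1}$ about real points. By Cauchy's estimate, $\rho$ is $1$-Gevrey with that radius and amplitude $e\alpha$.

### Masking exact derivatives

Clustered jet queries allow extrapolation to distant points. The next lemma shows that $N$ queries nevertheless expose at most $N$ boxes.

**Lemma 8.** *Let $X\subset\mathbb T^d$ have at most $N$ points. For all but at most $N$ labels $b$, some $\tilde f_b\in\mathcal P_m$ has the same $k$-jets as $f_b$ on $X$ and satisfies $\|\tilde f_b\|\le2(k+1)\eta$.*

*Proof.* Call such labels *masked*. It suffices to find a masked label among any $N+1$ labels.

The restrictions of their functions $\psi_b$ to $X$ are linearly dependent. Hence some combination $p=\sum_bt_b\psi_b$ vanishes on $X$, with $|t_b|\le1$ for all $b$ and $t_{b_*}=1$ for some $b_*$. The $\psi_b$ form a partition of unity, so $|p|\le1$ and $1-p\le2(1-\psi_{b_*})$.

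Take $\tilde f_{b_*}=f_{b_*}(1-p^{k+1})$. Its degree is at most $m$. Its $k$-jets on $X$ agree with those of $f_{b_*}$, since $p^{k+1}$ vanishes there to order $k+1$. Finally,

$$|\tilde f_{b_*}|\le\varphi_{b_*}(k+1)(1-p)\le2(k+1)\varphi_{b_*}(1-\psi_{b_*})\le2(k+1)\eta .\qquad∎$$

**Proof of Theorem 1(i).** Suppose that an algorithm has

$$N+200L\Delta^2/\sigma^2\le M/200. \tag{7}$$

On inputs outside $\mathcal F$, stop it if it would exceed these budgets.

Fix a transcript. Write $P=P_0+P_1$, where $P_0$ projects onto the span of the jet functionals and $P_1$ is an orthogonal projector of rank at most $L$. Let $e_b$ be the coordinate vector with $Te_b=\sigma f_b$.

For masked $b$, the function $\tilde f_b$ equals $Tv$ for a vector $v$ supported on the $g$-coordinates, with $|v|\le\|\tilde f_b\|/\nu$. The jet functionals annihilate $T(e_b-\sigma v)$. By (4),

$$|P_0e_b|\le2(k+1)\eta/\nu\le K^{-120}.$$

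Therefore $\sum_c|Pe_c|^2\le N+1+L\le K$, which is (H1).

Next, $|S_a|_\tau^2=(\Delta/\sigma)^2(|P_0e_a|^2+|P_1e_a|^2)$. For masked $a$, this can exceed $1/100$ only if $|P_1e_a|^2>\sigma^2/(200\Delta^2)$. Since $\sum_a|P_1e_a|^2\le L$, inequality (7) gives (H2).

By Proposition 6, the output lies in $B_{a(s)}$ with probability at most $0.04$. By Lemma 7, a sampler of accuracy $1/2$ would make this probability at least $0.45(1-5/K)$. So every such sampler violates (7). The theorem follows from $M>\alpha/206$ and $\Delta^2/\sigma^2=O(\varepsilon^{-2}\log^2\alpha\,\log(\alpha/\varepsilon))$. ∎

## The quantum upper bound

**Lemma 9.** *Let $(s,h,\theta)$ be admissible. Suppose that a fixed coordinate of the oracle output at $x^c$ is within $2K^{-8}$ of $\sigma y_c$ for all $c$, or within $2K^{-8}$ of $-\sigma y_c$ for all $c$. Then one query determines $s$ with failure probability at most $3/K$.*

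*Proof.* Call that coordinate $G_c$. The ratio $K/\sigma$ is a power of two and is at most $K^3$. The parity of $\lfloor KG_c/\sigma\rfloor$ is therefore one binary digit of the output.

Prepare the corresponding target qubit in $|-\rangle$ and all other target qubits in $|+\rangle$. Query the uniform superposition of the points $x^c$. The target register is unchanged, and the term $c$ acquires the phase $(-1)^{\lfloor KG_c/\sigma\rfloor}$.

The error in $\lambda G_c/\sigma$ is at most $2\pi K^{-5}<K^{-3}$. On clean cells the phase thus equals $z_c$, up to a global sign. The resulting state has overlap at least $1-2K^{-2}$ with $q^{-1}\sum_cz_c|c\rangle$, so their trace distance is at most $2/K$.

Apply the Fourier transform over $\mathbb F_q^2$, as in [8]. It consists of Hadamard gates and an $\mathbb F_2$-linear change of basis. For the ideal state, the amplitude at $(\omega_1,\omega_2)$ is

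$$q^{-2}\sum_{c}h(c_2+sc_1)(-1)^{\operatorname{Tr}(\omega_1c_1+\omega_2c_2)}=\mathbf 1[\omega_1=s\omega_2]\;q^{-1}\sum_vh(v)(-1)^{\operatorname{Tr}(\omega_2v)} .$$

A measurement yields $s=\omega_1/\omega_2$ unless $\omega_2=0$. By condition 2, that has probability at most $1/K$. ∎

**Proof of Theorem 1(ii).** We estimate $\partial_1V(x^c)$. First, $\partial_1f_c(x^c)=\varphi_c(x^c)\in[1-\eta,1]$.

For $b\ne c$, we have $\varphi_b(x^c)\le\eta$. The function $\varphi_b$ is nonnegative, and Bernstein's inequality gives $\|\partial_1^2\varphi_b\|\le(2\pi m_0)^2$. Taylor's formula then gives $|\partial_1\varphi_b(x^c)|\le2\pi m_0\sqrt{2\eta}$. By (4), $|\partial_1f_b(x^c)|\le10K^{-65}$.

The coefficients of the $f_b$ in $V$ have total modulus at most $K^{56}$. The last sum in (6) has derivative at most $\nu\sqrt2\,(2\pi m)KJ\le5K^{-9}$. Hence

$$|\partial_1V(x^c)-\sigma y_c|\le16K^{-9}\le K^{-8}. \tag{8}$$

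The oracle adds error at most $K^{-8}$. So Lemma 9 recovers $a=a(s)$, except with probability $3/K\le\varepsilon/4$.

The algorithm now samples the known density proportional to $e^{\Delta\varphi_a}$, with no further query. This density is within $\varepsilon/4$ of the target, because $\|T\theta\|\le\varepsilon/8$.

To sample it, use rejection sampling with the envelope equal to $100M$ on $B_a$ and $2$ elsewhere. The acceptance probability is at least $24/52$. The function $\varphi_a$ is a product of $d$ explicit univariate trigonometric polynomials of degree $m_0$. Thus $\mathrm{poly}(m)$ time suffices to keep truncation and rounding errors below $\varepsilon/4$. The output is a uniform point in the selected cell of a fine grid. The total error is below $\varepsilon$. ∎

## Normalized densities and degree-one potentials

In this section, admissibility refers only to the coordinates of $\theta$ that are present.

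**Proof of Theorem 2(a).** Remove the $w$-coordinates and the constant Fourier mode from (6). Take $S_a=100M\varphi_a$, and for admissible triples let

$$\rho=U/Z,\qquad U=1+S_{a(s)}+T\theta .$$

Each $f_c$ is odd about $x_1^c$, so $\int T\theta=0$. Hence $Z=1+100M\int\varphi_a$ is a known constant, independent of the instance. Jets of $\rho$ are therefore equivalent to jets of $S_{a(s)}+T\theta$.

As in Lemma 7, $\max\rho/\min\rho\in[95M,103M]$. The integral of $U$ is at least $24$ on $B_{a(s)}$ and at most $1.1$ elsewhere.

Suppose that $N\le M/200$. Some well $a_*$ is masked. The polynomial $p_*=f_{a_*}-\tilde f_{a_*}$ has vanishing $k$-jets at all query points, with $\|p_*\|\le1$. Since $\int\varphi_{a_*}\ge1/(3M)$, it also has $\int p_*\ge1/(4M)$.

For masked $b$, the polynomial

$$\tilde f_b-\frac{\int\tilde f_b}{\int p_*}\,p_*$$

has mean zero, the same jets as $f_b$, and norm at most $5M\|\tilde f_b\|$. Thus $|f_b|_\tau\le5MK^{-120}$. This gives (H1) and (H2), and Proposition 6 gives the lower bound as before.

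For the quantum bound, $U(x^c)=1+O(K^{-9})$ because $f_c(x^c)=0$. The proof of (8) gives $\partial_1U(x^c)=\sigma y_c+O(K^{-9})$. So $\partial_1V(x^c)=-\sigma y_c+O(K^{-9})$, and Lemma 9 applies. The algorithm then samples $(1+S_a)/Z$, which is within $\varepsilon/8$ of $\rho$. ∎

**Proof of Theorem 2(b).** Use the construction of (a) without the $g$-coordinates. Replace $\Phi$ by a product of even $t$-Gevrey probability densities supported in $[-\kappa,\kappa]$; the mollifier of [1] is one choice. Then (5) holds with $\eta=0$.

The $f_b$ now have disjoint compact supports. Rescaling the mollifier shows that $\rho$ has Gevrey amplitude $O(\alpha)$ and inverse radius $O_t(1/\kappa)$.

The normalization is again a known constant. The germ of $\rho$ at any point is determined by the coefficient of at most one $f_b$, and this coefficient is a linear functional on their span. After $N$ local queries, all but $N$ of the $f_b$ have visibility zero. So (H1) and (H2) hold when $N\le M/200$. The quantum algorithm is unchanged. ∎

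**Proof of Theorem 3.** Choose $n=\lfloor(d-57-56\log_2(1/\varepsilon))/57\rfloor$, so that $d\ge1+n+\log_2D$. Use coordinates $x_0$, $x'\in\mathbb T^n$ and $x''\in\mathbb T^{\log_2D}$, and ignore any others. Identifying $c$ with a bit string, define

$$f_a=\prod_i\cos^2\pi(x_i'-a_i/2),\qquad f_c=\frac{\sin2\pi x_0}{2\pi}\prod_i\cos^2\pi(x_i''-c_i/2).$$

These functions lie in $\mathcal P_1$. Use (6) without $g$, with $S_a=-\Delta f_a$ and $\Delta=4n\ln(\pi\sqrt n)+20$. Admissibility gives $\|T\theta\|\le\sigma R(1+\frac1{2\pi})\le\varepsilon/8$.

Let $B_a=\{x:|x'_i-a_i/2|<1/4\text{ for all }i\}$. Outside $B_a$ we have $f_a\le1/2$. Where all $|x_i'-a_i/2|\le1/(2\pi\sqrt n)$, a subset of $B_a$ of volume $(\pi\sqrt n)^{-n}$, we have $f_a\ge3/4$. The ratio of the Gibbs masses inside and outside $B_{a(s)}$ is therefore at least $e^{5-\varepsilon/4}$. In particular, the mass inside exceeds $0.95$.

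With $L$ measurements, $P$ has rank at most $L$. So (H1) and (H2) hold whenever $100L\Delta^2/\sigma^2\le M/200$. Proposition 6 forces $L\ge M/\mathrm{poly}(d)$, which is at least $2^{d/58}$ for large $d$.

At the point $x^c$ with $x_0=0$, $x'=0$ and $x''=c/2$, we have $\partial_0V=\sigma y_c$ exactly. Since $2^{-d}\le K^{-8}$, Lemma 9 recovers $a(s)$. Sampling from $e^{\Delta f_{a(s)}}$ needs no further query. ∎

Interpolation determines an element of $\mathcal P_1$ from $3^d$ values. The classical complexity in Theorem 3 is therefore $2^{\Theta(d)}$.

## Impact

For continuous Gibbs sampling at fixed accuracy, the gap between quantum and classical query complexity can be as large as rejection sampling permits. It persists for analytic potentials. Access to Fourier coefficients, averages or smoothed gradients of $V$ does not remove it.

The one-query upper bounds rely on the planted structure and on reading $O(\log(\alpha/\varepsilon))$ digits of the gradient. They do not extend the guarantee of [1] to a whole regularity class. The lower bounds, however, pass to every larger class.

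For example, the sampler of [1] allows $t=1$. It uses $\sqrt\alpha\,\mathrm{poly}(d,m,\log(\alpha/\varepsilon))$ queries on all $V\in\mathcal P_m$ with $e^{\operatorname{osc}V}\le\alpha$. Take $\log\alpha=\Theta(d)$, with $k$ and $\varepsilon$ fixed and $m$ as in Theorem 1. Theorem 1(i) then extends the near-quadratic separation of [1] to this entire analytic class, against both $k$-jets and linear measurements of $V$.
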